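\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rterm}{\mathcal R_T}
\newcommand{\Rmax}{\mathcal R_{\max,T}}
\newcommand{\Rstar}{\mathcal R_T^{\star}}
\newcommand{\Rmaxstar}{\mathcal R_{\max,T}^{\star}}

\title{\textbf{One Coupling Suffices: Minimax Rates for Private Dense
Associative Memory with LSR Energy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense associative memory with log-sum-ReLU (LSR) energy answers a query by
repeatedly averaging the memories within distance $r$ of the current state.
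Qu and Shi proved that the minimax squared error of releasing $T$ such steps
under differential privacy has order $r^2$ for fixed $T$, that it has order
$T^2r^2$ when the bank is exponentially large in $T$, and that their BRACE
mechanism attains both rates. In this paper, we give a short, self-contained
proof of their full theorem. Both lower bounds come from one coupling of two
i.i.d.\ banks, whose analysis needs only Chebyshev's inequality, Markov's
inequality and one induction. Separately, we show that an exponentially large
bank is necessary for the rate $T^2r^2$.
\end{abstract}

\section{Introduction}

Differential privacy (DP) limits what a released output can reveal about any
one record \citep{dwork2006}. It is a natural requirement for dense associative
memory \citep{krotov2016,ramsauer2021}, whose outputs are built directly from
stored records. Under the LSR energy of \citet{hoover2025}, each retrieval step
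averages the records in a ball of radius $r$. The same iteration is known in
clustering as Epanechnikov mean shift \citep{comaniciu2002,huang2018}.

Recently, \citet{qu2026} introduced the private retrieval mechanism BRACE. Their
main result, Theorem~3 of that paper, is its minimax-rate optimality for both
fixed and growing horizons. The upper bound is a triangle inequality, so the
work lies in the lower bounds. Their proof, the only one we know of, treats the
two regimes by different arguments. The fixed horizon uses a volume comparison
over a continuum of locations, followed by a reduction to a rare record. The
growing horizon uses a chain of increasingly populated sites, along which a
single trigger record starts the trajectory moving. This raises a question:

\textit{Does one elementary argument give both lower bounds?}

We show that it does. We keep the trigger and the geometric chain, which are
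ideas of Qu and Shi, but we sample and analyze them differently. Our
contributions are the following:
\begin{enumerate}
\item We obtain both regimes from one chain of adjustable length. The
fixed-horizon bound is the case of length one, so no volume argument is needed.
\item We let the rightmost active site outweigh all earlier sites together.
This removes the need to identify the active set, and Chebyshev's inequality
replaces the exponential-moment estimates.
\item We produce the second bank by applying a fixed map to each record of the
first. Both banks are then exactly i.i.d., and the risk bound follows by taking
the expectation of a pointwise inequality, with no conditioning or change of
measure.
\end{enumerate}

The pointwise inequality is the standard two-point bound for neighboring
datasets; see \citet{vadhan2017} and \citet[Lemma~4.1]{huang2021}. Averaging a
privacy inequality over a coupling is also an established technique
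\citep{acharya2018,karwa2018,acharya2021}. We prove everything that we use.

\section{Preliminaries and Problem Setup}

We adopt the setting of \citet{qu2026}. Fix integers $n,d,T\ge1$, a query
$q\in\mathbb R^d$ and a radius $r>0$, all public. A bank is a tuple
$D=(X_1,\ldots,X_n)\in(\mathbb R^d)^n$. A record $X_i$ is \emph{active} at $z$
if $\|X_i-z\|\le r$ in the Euclidean norm. The clean trajectory $z_t=z_t(D)$
starts at $z_0=q$. The state $z_{t+1}$ is the mean of the records active at
$z_t$, or equals $z_t$ if there are none. Balls are convex, so
\begin{equation}
\|z_{t+1}-z_t\|\le r,\qquad \|z_t-q\|\le tr.
\label{eq:movement}
\end{equation}

\begin{definition}[Central differential privacy]
A randomized mechanism $M(D)=(Y_1,\ldots,Y_T)\in(\mathbb R^d)^T$ is
$(\varepsilon,\delta)$-DP if
\[
\mathbb P\{M(D)\in A\}\le e^\varepsilon\,\mathbb P\{M(D')\in A\}+\delta
\]
for all measurable $A$ and all banks $D,D'$ that differ in exactly one record.
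\end{definition}

\begin{definition}[Terminal and maximum-path risk]
With suprema over all probability laws $P$ on $\mathbb R^d$, set
\[
\begin{aligned}
\Rterm(M)&=\sup_P\mathbb E_{D\sim P^n,M}\|Y_T-z_T(D)\|^2,\\
\Rmax(M)&=\sup_P\mathbb E_{D\sim P^n,M}\max_{1\le t\le T}\|Y_t-z_t(D)\|^2.
\end{aligned}
\]
The minimax risks $\Rstar$ and $\Rmaxstar$ are the infima of these quantities
over all $(\varepsilon,\delta)$-DP mechanisms.
\end{definition}

The last step of each BRACE iteration projects the release onto a ball around
$q$, which guarantees
\begin{equation}
\|Y_t-q\|\le(t+1)r,\qquad 1\le t\le T.
\label{eq:projection}
\end{equation}
The theorem of Qu and Shi assumes privacy and this projection. No other
property of BRACE is needed.

\section{Proposed Construction: Erasing the First Site}
\label{sec:construction}

A private mechanism cannot be accurate on two neighboring banks whose
trajectories end far apart. Since the risks average over i.i.d.\ banks, we need
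such a pair to arise from i.i.d.\ sampling with constant probability. Fix an
integer $L$ with
\begin{equation}
1\le L\le T,\qquad 1+16+\cdots+16^{L-1}\le n.
\label{eq:length}
\end{equation}

\noindent\textbf{Step 1: Choose coordinates.}
Fix a unit vector $e_1$ and identify $x\in\mathbb R$ with $q+(r/2)xe_1$. All
records, and hence all clean states, will lie on this line. In these
coordinates the query is $0$ and the radius is $2$.

\medskip
\noindent\textbf{Step 2: Draw the first bank.}
Call the integers $k=2,\ldots,L+1$ \emph{sites}, and set $\mu_k=16^{k-2}$. Let
$P$ put mass $\mu_k/n$ at each site $k$ and its remaining mass at $-3$. This is
a probability law by \eqref{eq:length}. Draw $D\sim P^n$.

\medskip
\noindent\textbf{Step 3: Erase the first site.}
Form $D'$ from $D$ by moving every record at $2$ to $-3$. The same map is
applied to each record, so $D'$ is also an i.i.d.\ bank.

\begin{proposition}[Separated neighbors]
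\label{prop:coupling}
There is an event $E$ with $\mathbb P(E)\ge1/10$ on which $D$ and $D'$ differ in
exactly one record and, in the original units,
\[
\|z_T(D)-z_T(D')\|\ge Lr/2.
\]
\end{proposition}

The bank $D'$ has no record active at the query, so its trajectory never moves.
In $D$, on the event $E$, each update lands within distance $1$ of the rightmost
active site. This brings the next site into range, until the chain is exhausted.

\section{Theoretical Results}

\subsection{Minimax Risk for Fixed and Growing Horizons}

\begin{theorem}[Minimax-rate optimality]
\label{thm:main}
Let $\varepsilon\ge0$ and $0\le\delta<1$, and set
\[
c=\frac{1-\delta}{160(1+e^\varepsilon)}.
\]
Let $M$ be any $(\varepsilon,\delta)$-DP mechanism satisfying
\eqref{eq:projection}, and let $\mathcal R$ denote any one of $\Rterm(M)$,
$\Rmax(M)$, $\Rstar$ and $\Rmaxstar$. For every integer $L$ satisfying
\eqref{eq:length},
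\[
cL^2r^2\le\mathcal R\le9T^2r^2.
\]
In particular, the following hold in every dimension.

\textup{(i) Fixed horizon.} For all $n,T\ge1$,
\[
cr^2\le\mathcal R\le9T^2r^2.
\]

\textup{(ii) Growing horizon.} For all $T\ge1$ and $n\ge2^T$,
\[
\frac c{16}T^2r^2\le\mathcal R\le9T^2r^2.
\]
\end{theorem}

\begin{remark}
\textbf{Scope.}
This contains Theorem~3 of \citet{qu2026}. By (i), all four risks have order
$r^2$, with constants depending only on $(T,\varepsilon,\delta)$. Their region
$T\ge2$, $n\ge2^{T+2}-3$ lies inside the region of (ii), so there all four risks
have order $T^2r^2$, with constants depending only on $(\varepsilon,\delta)$.

\textbf{Choice of ratio.}
Qu and Shi double the expected count from one site to the next. They then
locate each state between two consecutive sites, compute its update exactly,
and control signed combinations of counts through the multinomial generating
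function. Ratio $16$ makes these steps unnecessary. It shortens the chain by a
factor of about four, which affects only the constant.
\end{remark}

\subsection{Necessity of an Exponentially Large Bank}

The next result is not used in the proof of Theorem~\ref{thm:main}. It shows
that no construction can give the rate $T^2r^2$ with a subexponential bank.

\begin{proposition}[Small banks]
\label{prop:small}
For all $n,d,T\ge1$ and all $\varepsilon,\delta\ge0$,
\[
\Rstar\le\Rmaxstar\le Tr^2\min\{T,\,3\log(n+1)\}.
\]
\end{proposition}

\begin{remark}
The largest $L$ allowed by \eqref{eq:length} is
$\min\{T,\lfloor\log_{16}(15n+1)\rfloor\}$. Fix $\varepsilon\ge0$ and
$0\le\delta<1$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:small}, the
minimax risks have order $T^2r^2$ over a family of pairs $(n,T)$ if and only if
$\log(n+1)/T$ is bounded away from zero on that family.
\end{remark}

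\section{Conclusion and Limitation}

One coupling gives both minimax rates for private LSR retrieval, for both losses
and all $\varepsilon\ge0$, $0\le\delta<1$. We have not optimized the constants.
The theorem of Qu and Shi leaves them unspecified, but the lower-bound constants
in their appendix are larger than ours. For the growing horizon the two differ
by at most an absolute factor. For the fixed horizon, their volume argument
gives the dependence $e^{-2\varepsilon/(d+2)}$, where ours gives
$e^{-\varepsilon}$. We also do not determine the exact rate when both $n$ and
$T$ grow and $\log n=o(T)$. Finally, by \eqref{eq:movement} the constant release
$Y_t=q$ attains both rates as well, so separating useful mechanisms from trivial
ones requires a finer criterion than the worst case over all laws.

\subsection*{AI use statement}
An AI system produced the arguments and the text of this paper. The proofs have
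not been machine-checked.

\appendix

\section{Proof of Proposition~\ref{prop:coupling}}

\begin{proof}
Work in the coordinates of Step~1.

\medskip\noindent\textbf{Counts.}
Let $N_k$ be the number of records of $D$ at site $k$. It is binomial, with mean
$\mu_k$ and variance at most $\mu_k$. Define
\[
E=\{|N_k-\mu_k|\le\mu_k/2\ \text{ for every site }k\}.
\]
For $k=2$ the condition says $N_2=1$, so on $E$ the two banks differ in exactly
one record. We have $\mathbb P(N_2=1)=(1-1/n)^{n-1}\ge1/e$, where $0^0=1$.
Chebyshev's inequality at the other sites gives
\[
\mathbb P(E)\ge\frac1e-\sum_{k=3}^{L+1}\frac4{\mu_k}
\ge\frac1e-\frac4{15}>\frac1{10}.
\]
On $E$, every site $k$ is occupied and satisfies
\begin{equation}
\sum_{j=2}^{k-1}N_j\le\frac32\cdot\frac{\mu_k}{15}\le\frac{N_k}5.
\label{eq:dominance}
\end{equation}

\medskip\noindent\textbf{Trajectories.}
The bank $D'$ has no record in $[-2,2]$, so $z_T(D')=0$. On $E$, we show by
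induction that $z_t=z_t(D)$ satisfies
\begin{equation}
\min\{t,L\}\le z_t\le L+1.
\label{eq:progress}
\end{equation}
This holds for $z_0=0$. Suppose it holds at time $t$. Then the records at $-3$
are inactive, and
\[
k=\min\{\lfloor z_t\rfloor+2,\,L+1\}\in[z_t,z_t+2]
\]
is the rightmost active site. All active records therefore lie at sites in
$[k-4,k]$, and $N_k$ of them equal $k$. By \eqref{eq:dominance}, their mean
satisfies
\[
0\le k-z_{t+1}\le\frac4{N_k}\sum_{j=2}^{k-1}N_j<1.
\]
Hence $z_{t+1}\le L+1$ and
\[
z_{t+1}\ge k-1=\min\{\lfloor z_t\rfloor+1,L\}\ge\min\{t+1,L\},
\]
which proves \eqref{eq:progress}. Since $T\ge L$, we get $z_T(D)-z_T(D')\ge L$.
One coordinate unit has length $r/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Since $M$ is private, each of the four risks lies between $\Rstar$ and
$\Rmax(M)$.

\medskip\noindent\textbf{Upper bound.}
As in \citet{qu2026}, \eqref{eq:movement} and \eqref{eq:projection} give
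$\|Y_t-z_t\|\le(2t+1)r\le3Tr$ for all $t\le T$. Thus $\Rmax(M)\le9T^2r^2$.

\medskip\noindent\textbf{Lower bound.}
Let $\widetilde M$ be any $(\varepsilon,\delta)$-DP mechanism. For a fixed bank
$B$, write $W(B)$ for its last output and
$\ell(B)=\mathbb E\|W(B)-z_T(B)\|^2$. Set $h=Lr/4$.

Fix a value $(B,B')$ taken by $(D,D')$ on the event $E$ of
Proposition~\ref{prop:coupling}, and let $A$ be the open ball of radius $h$
around $z_T(B)$. Every point of $A$ is at distance at least $h$ from $z_T(B')$.
Markov's inequality, privacy, and Markov's inequality again give
\[
1-\frac{\ell(B)}{h^2}
\le\mathbb P\{W(B)\in A\}
\le e^\varepsilon\,\mathbb P\{W(B')\in A\}+\delta
\le e^\varepsilon\frac{\ell(B')}{h^2}+\delta.
\]
Since $\ell\ge0$, it follows that
\[
\ell(D)+e^\varepsilon\ell(D')\ge(1-\delta)h^2\,\mathbf 1_E.
\]
Each of $D$ and $D'$ is an i.i.d.\ bank, so $\mathbb E\ell(D)$ and
$\mathbb E\ell(D')$ are both at most $\Rterm(\widetilde M)$. Taking expectations,
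\[
(1+e^\varepsilon)\,\Rterm(\widetilde M)
\ge\frac{(1-\delta)h^2}{10}=\frac{(1-\delta)L^2r^2}{160}.
\]
Hence $\Rstar\ge cL^2r^2$.

\medskip\noindent\textbf{The two regimes.}
For (i), take $L=1$. For (ii), take $L=\lceil T/4\rceil$. This satisfies
\eqref{eq:length}, because $1\le L\le T$ and
\[
1+16+\cdots+16^{L-1}<\frac{16^L}{15}\le\frac{2^{T+3}}{15}<2^T\le n.
\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:small}}

\begin{proof}
We use the ascent inequality for mean shift
\citep{comaniciu2002,huang2018} in multiplicative form. Fix a bank and set
\[
F(z)=1+\sum_{i=1}^n\max\Bigl\{0,\,1-\frac{\|X_i-z\|^2}{r^2}\Bigr\},
\qquad
s_t=\frac{\|z_t-z_{t-1}\|}r.
\]
Then $1\le F\le n+1$ and $0\le s_t\le1$. Let $I$ index the records active at
$z_{t-1}$. If $I\ne\varnothing$, then $z_t$ is their mean and
$F(z_{t-1})\le1+|I|\le2|I|$, so
\[
F(z_t)\ge1+\sum_{i\in I}\Bigl(1-\frac{\|X_i-z_t\|^2}{r^2}\Bigr)
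=F(z_{t-1})+|I|s_t^2
\ge\Bigl(1+\frac{s_t^2}2\Bigr)F(z_{t-1}).
\]
If $I=\varnothing$, then $z_t=z_{t-1}$ and the two outer terms are equal. Since
$\log(1+u/2)\ge u/3$ for $0\le u\le1$, taking logarithms and summing gives
$\sum_{t=1}^Ts_t^2\le3\log(n+1)$. By Cauchy--Schwarz,
\[
\max_{1\le t\le T}\|z_t-q\|^2
\le Tr^2\sum_{t=1}^Ts_t^2
\le Tr^2\min\{T,\,3\log(n+1)\}.
\]
The left side is the maximum-path loss of the constant release $Y_t=q$, which is
$(0,0)$-DP.
\end{proof}

\end{document}
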